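# On the Price of Surrogate Loss Functions in Large Decentralized Detection Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much error probability can be lost when the quantizers of a sensor network are designed with a surrogate loss. The setting is binary hypothesis testing with any number of conditionally independent sensors, each sending one of $k$ messages. For a class of smooth losses that includes the exponential, logistic and least squares losses, every design that minimizes the surrogate risk has error probability within $O(k^{-2/3})$ of the best $k$-level design. The constant depends only on the loss, and the bound holds even when all $k$-level designs are far worse than the unquantized network. The exponent is sharp. For large $k$, every convex calibrated loss that is bounded below and is not universally equivalent to the 0-1 loss loses $\Omega(k^{-2/3})$ on some network of identically distributed sensors.

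## 1 Introduction

Quantizers for detection have long been designed by maximizing an $f$-divergence [1] in place of minimizing the probability of error [6, 14]. The Bhattacharyya distance is especially convenient because it is additive over conditionally independent sensors, so each sensor can be designed alone. The usual justifications are asymptotic, and hold the observation laws fixed while the number of sensors or levels grows [e.g., 13].

Nguyen, Wainwright and Jordan [10, 11] related this practice to statistical learning. They showed that minimizing a surrogate loss over the classifier produces an $f$-divergence. They also showed that a loss ranks all quantizers as the 0-1 loss does only if its divergence is essentially the variational distance. Such losses are called *universally equivalent* to the 0-1 loss, and they give consistent joint estimation of quantizer and classifier. Duchi, Khosravi and Ruan [4] extended the theory to several classes. The hinge loss qualifies, but the exponential, logistic and least squares losses do not. These results leave open how much is lost by using them.

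One way to bound the loss is to compare with the unquantized observations. A $k$-level quantizer of a binary-input channel need lose only $O(k^{-2})$ of mutual information [7]. Summing over $S$ sensors and applying Pinsker's inequality gives excess error $O(\sqrt S/k)$ for the logistic loss. No argument of this kind can be uniform in $S$: Bhatt et al. [3] and Pensia, Jog and Loh [12] construct weak observations of which every $k$-level quantizer retains a vanishing fraction of the information.

The main contribution of this paper is a direct comparison with the best $k$-level design. For conditionally independent sensors and the smooth losses of Definition 2, the worst-case excess error over all network sizes is

$$\Theta(k^{-2/3}).$$

Theorem 9 gives the upper bound. Theorem 10 gives the lower bound, for any two inequivalent nontrivial divergences of linear growth. Thus, among surrogate losses bounded below, there is no rate between exact optimality and $k^{-2/3}$.

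The exponent comes from a tradeoff. Reserving $n$ levels at each sensor for a reference grid costs order $n/k$. Up to order $n^{-2}$, the remaining levels act on the network as one extra Gaussian observation, and all losses agree that a stronger Gaussian observation is better. The two errors balance at $n=k^{1/3}$. The main difficulty is to keep this rate for the nonsmooth 0-1 loss.

## 2 Background

### 2.1 Decentralized detection with surrogate losses

The label $Y\in\{-1,+1\}$ has prior probabilities $p=P(Y=1)\in(0,1)$ and $q=1-p$. The observations $X^1,\dots,X^S$ take values in arbitrary measurable spaces. Throughout, they are **conditionally independent given $Y$**, and the two conditional laws of each $X^i$ are mutually absolutely continuous.

A *$k$-level design* $Q=(Q^1,\dots,Q^S)$ maps each $X^i$ to a message $Z^i\in\{1,\dots,k\}$, possibly with private randomness. Let $R_{bayes}(Q)$ be the least error probability of a decision based on $Z=(Z^1,\dots,Z^S)$.

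A *surrogate loss* is a convex function $\phi:\mathbb R\to\mathbb R$ that is classification-calibrated, meaning that $\phi'(0)$ exists and is negative [2]. Put $\mu(z)=P(Y=1,Z=z)$ and $\pi(z)=P(Y=-1,Z=z)$. As shown in [10],

$$R_\phi(Q):=\inf_\gamma \mathbb E\,\phi(Y\gamma(Z))=-\sum_z\pi(z)f\Big(\frac{\mu(z)}{\pi(z)}\Big),\qquad f(u)=-\inf_\alpha\{\phi(-\alpha)+u\phi(\alpha)\}.$$

Call two convex functions *equivalent* if one is a positive multiple of the other plus an affine function. By [10, Theorem 6], $\phi$ is universally equivalent to the 0-1 loss exactly when $f$ is equivalent to $-\min(u,1)$.

**Definition 1.** *The price $\mathcal P_\phi(k)$ is the supremum of*
$$R_{bayes}(Q)-\inf_{Q'}R_{bayes}(Q')$$
*over all $S$, all models as above, and all minimizers $Q$ of $R_\phi$. Both minimizations are over $k$-level designs.*

### 2.2 Regular losses

**Definition 2.** *A surrogate loss is regular if $f$ is twice differentiable on $(0,\infty)$ and $\omega(s):=e^{3s/2}f''(e^s)$ is positive, bounded and Lipschitz on $\mathbb R$.*

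The three standard smooth losses are regular:

| Loss | $f''(u)$ | $\omega(s)$ |
|---|---|---|
| exponential | $u^{-3/2}/2$ | $1/2$ |
| logistic | $1/(u(1+u))$ | $1/(2\cosh(s/2))$ |
| least squares | $8/(1+u)^3$ | $1/\cosh^3(s/2)$ |

Until the end of Section 3, $\phi$ is regular. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\omega$.

### 2.3 Risk curves

An *experiment* $E=(P_+,P_-)$ is a pair of mutually absolutely continuous laws. Let $\ell=\log(dP_+/dP_-)$, and let $\nu_E$ be the image of $e^{\ell/2}dP_-$ under $\ell$. Its mass $\rho(E)\in(0,1]$ is the Bhattacharyya coefficient. With $K(s)=e^{-|s|/2}$, define the *risk curve*

$$b_E(s)=\int\min\{e^{-s/2}dP_+,\,e^{s/2}dP_-\}=(K*\nu_E)(s).$$

Then $\int b_E=4\rho(E)$, and both $b_E$ and $\log b_E$ are $\frac12$-Lipschitz. Products satisfy $\nu_{E\otimes F}=\nu_E*\nu_F$. We write $E\preceq F$ if $b_F\le b_E$. This holds when $F$ refines $E$, and is preserved by products.

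We use the standard representation of divergences as mixtures of Bayes risks [9, 15]. Differentiating twice shows that $f(u)+\int\min\{ue^{-s/2},e^{s/2}\}\omega(s)\,ds$ is affine. Put $s_0=\log(q/p)$ and

$$B(E)=b_E(s_0),\qquad \Phi(E)=\int\omega(s)\,b_E(s_0+s)\,ds.$$

Identifying a design with the experiment it produces, we obtain

$$R_{bayes}(Q)=\sqrt{pq}\,B(Q),\qquad R_\phi(Q)=\sqrt{pq}\,\Phi(Q)+\text{const}.$$

The properties of $b_E$ give $B\lesssim\Phi\lesssim\rho$. For $E\preceq F$ they also give

$$0\le\Phi(E)-\Phi(F)\lesssim\rho(E)-\rho(F),\qquad 0\le B(E)-B(F)\lesssim\sqrt{\rho(E)-\rho(F)}.\tag{1}$$

Finally,

$$\Phi(E\otimes F)=\int w_F\,b_E,\qquad w_F(s)=\int\omega(s+y-s_0)\,d\nu_F(y).\tag{2}$$

The weight $w_F$ is positive, and its supremum and Lipschitz constant are $O(\rho(F))$.

## 3 Approximate equivalence of regular losses and the 0-1 loss

Let $\Phi^*$ be the infimum of $\Phi$ over $k$-level designs. We will compare all designs with a single one-parameter family of experiments.

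### 3.1 Threshold designs

Consider one sensor, with unquantized experiment $X$, and put

$$L_x(s)=e^{-s/2}P_+(\ell\le x)+e^{s/2}P_-(\ell>x).$$

As a function of $x$, this is nonincreasing up to $s$ and nondecreasing after $s$. Its minimum is $L_s(s)=b_X(s)$.

A set $T\subset\mathbb R$ defines the experiment that reveals whether $\ell>x$ for each $x\in T$. Its curve is $b_T=\inf_{x\in T\cup\{\pm\infty\}}L_x$. Hence $b_{A\cup T}=\min(b_A,b_T)$, and

$$A\subset A'\quad\Longrightarrow\quad b_{A'}-b_{A'\cup T}\le b_A-b_{A\cup T}.\tag{3}$$

This is a form of the Monge property used in quantizer algorithms [5].

A *threshold design* is a tuple $T=(T_1,\dots,T_S)$ of such sets. Unions and inclusions are taken sensor by sensor. The design has $k$ levels if $|T_i|\le k-1$ for every $i$. The optimality of thresholds is classical [16]; we need a version that covers every minimizer.

**Lemma 3.** *(a) Every $k$-level design can be replaced by a $k$-level threshold design without increasing $B$. (b) Every $k$-level minimizer of $\Phi$ has the same risk curve as some $k$-level threshold design.*

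*Proof.* (a) Fix the fusion rule and all sensors but one. Relative to $P_-$, the cost of sending each message is affine in $e^\ell$. Choosing the cheapest message gives at most $k$ intervals. Repeat for each sensor.

(b) Fix all sensors but one, so that $\Phi=\int wb$ with $w>0$ by (2). Discard unused messages of that sensor and merge those with equal log-likelihood ratios. Label the rest by their log-likelihood ratios $\lambda_1<\dots<\lambda_m$.

On $(\lambda_j,\lambda_{j+1})$ we have $b(s)=e^{-s/2}P_+(Z\le j)+e^{s/2}P_-(Z>j)$. By the Neyman-Pearson lemma, its $w$-integral over this interval is at least that of $L_{y_j}$, for some $y_j$ in the interval. Equality requires $\{Z>j\}$ and $\{\ell>y_j\}$ to agree almost surely off $\{\ell=y_j\}$. On the two outer intervals, $b$ equals $L_{y_0}$ and $L_{y_m}$, where $y_0=-\infty$ and $y_m=\infty$.

Let $T=\{y_1,\dots,y_{m-1}\}$. Since $b_T\le L_{y_j}$, optimality forces equality throughout, and $b_T=L_{y_j}$ on the corresponding interval. Continuity of $b_T$ at $\lambda_j$ then shows that the cell $(y_{j-1},y_j]$ has $P_+$-mass equal to $e^{\lambda_j}$ times its $P_-$-mass.

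The event $\{Z=1\}$ is the first cell minus a part of $\{\ell=y_1\}$. Both the event and the cell have likelihood ratio $e^{\lambda_1}\ne e^{y_1}$, so that part is null. By induction, each $\{Z=j\}$ is the $j$th cell. ∎

The next lemma bounds the value of extra levels.

**Lemma 4.** *Let $k\ge4$, and let $A\subset U$ be threshold designs with $|A_i|\le k/2$ and $|U_i|\le k-1+m$. Then*
$$\Phi^*-\Phi(U)\lesssim\frac mk\,\big(\rho(A)-\rho(U)\big).$$

*Proof.* For $i=1,\dots,S$ in turn, we replace $U_i$ by a set $V_i$ of size at most $k-1$ with $A_i\subset V_i\subset U_i$. If $|U_i|\le k-1$, take $V_i=U_i$. Otherwise choose $V_i$ uniformly among such sets of size $k-1$. Each point of $U_i\setminus A_i$ is dropped with a probability $\theta$ satisfying $\theta/(1-\theta)\le4m/k$.

At each $s$, a single threshold attains $b_{U_i}(s)$. Therefore $\mathbb E\,b_{V_i}\le(1-\theta)b_{U_i}+\theta b_{A_i}$. Let $w$ be the weight (2) of the other sensors at this stage. Some choice of $V_i$ satisfies

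$$\int w\,(b_{V_i}-b_{U_i})\le\frac{4m}k\int w\,(b_{A_i}-b_{V_i})\lesssim\frac mk\big(\rho(A_i)-\rho(V_i)\big)\prod_{j<i}\rho(V_j)\prod_{j>i}\rho(A_j).$$

The right sides sum to $(m/k)(\rho(A)-\rho(V))$, and $\rho(V)\ge\rho(U)$. ∎

### 3.2 A reference grid

Discard sensors whose two laws coincide. For each remaining sensor choose a threshold $x_i$ such that

$$v_i:=1-\rho(\{x_i\})\ge\tfrac12\sup_x\big(1-\rho(\{x\})\big).$$

Put $J=\lceil12\log_2k\rceil$ and $\varepsilon=2^{-J}$, and define

$$O_i=\{x:|x|\ge\varepsilon\}\cup\{x_i\},\qquad d_i(s)=\min\{1,|s|+\sqrt{v_i}\}^{1/6}.$$

For $k^{1/4}\le n\le k$, cut each of the blocks $\pm[2^{-j},2^{1-j}]$ and $\pm[j,j+1]$, for $1\le j\le J$, into $\lceil n/j^2\rceil$ equal parts. Let $\Gamma_i$ consist of all the endpoints and $x_i$. Then $\Gamma_i\subset O_i$ and $|\Gamma_i|\lesssim n$.

**Lemma 5.** *For every sensor $i$:*

*(a)* $\int_{-\varepsilon}^{\varepsilon}d_i\,(K-b_{X^i})\lesssim v_ik^{-2}$;

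*(b)* $\int d_i\,(b_{\Gamma_i}-b_{X^i})\lesssim v_in^{-2}$;

*(c)* $\int(b_{\Gamma_i}-b_{O_i})\lesssim v_in^{-2}\log^5k$.

*Proof.* Drop the index $i$. For $s\ge0$ let $a_\pm=P_\pm(\ell>s)^{1/2}$. The definition of $v$ gives $a_+-a_-\le2\sqrt v$. Also $a_-\le e^{-s/2}a_+$, so $a_+\lesssim\min\{1,\sqrt v/(1\wedge s)\}$. Moreover $\nu_X((s,\infty))\le e^{-s/2}a_+^2$ and $K(s)-b_X(s)\le e^{-s/2}(a_+^2-a_-^2)$. Treating negative $s$ symmetrically, we get

$$\nu_X(|\ell|\ge y)\lesssim e^{-y/2}\min\Big\{1,\frac v{(1\wedge y)^2}\Big\},\qquad K(s)-b_X(s)\lesssim\frac{v\,e^{-|s|/2}}{(1\wedge|s|)+\sqrt v}.\tag{4}$$

The integrand in (a) is thus $O(v|s|^{-5/6})$, and its integral is $O(v\varepsilon^{1/6})=O(vk^{-2})$.

For $s$ in a grid cell $(x,x+\delta]$ with $\delta\le1$,

$$b_\Gamma(s)-b_X(s)\le L_x(s)-L_s(s)=\int_{(x,s]}2\sinh\frac{s-\ell}2\,d\nu_X(\ell).$$

The cell therefore contributes $O(\delta^2\nu_X(\text{cell}))$ to $\int(b_\Gamma-b_X)$. By (4), the contributions are as follows.

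- A block $\pm[y,2y]$ with $y=2^{-j}$ contributes $O(j^4n^{-2}\min\{y^2,v\})$.
- A block $\pm[j,j+1]$ contributes $O(j^4n^{-2}ve^{-j/2})$.
- The region $|s|>J+1$ contributes $O(ve^{-J/2})=O(vn^{-2})$.

Since $(y+\sqrt v)^{1/6}\min\{y^2,v\}\lesssim vy^{1/6}$, the $d$-weighted contributions sum to $O(vn^{-2})$. Together with (a), this proves (b). The unweighted contributions sum to $O(vn^{-2}J^5)$, and $b_\Gamma=b_O$ on $[-\varepsilon,\varepsilon]$. This proves (c). ∎

The number of sensors disappears when these bounds are summed, because

$$\sum_iv_i\prod_{j\ne i}\rho(\Gamma_j)\le\sum_iv_i\prod_{j\ne i}(1-v_j)\le1.\tag{5}$$

The last sum is the probability that exactly one of $S$ independent events occurs.

### 3.3 Gaussian factors

Let $N_t$ be the experiment in which $\ell$ is normal with variance $t$ and mean $\pm t/2$; $N_0$ is uninformative. Then $N_t\otimes N_{t'}$ has the same curve as $N_{t+t'}$, and $\nu_{N_t}$ has density

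$$h_t(s)=e^{-t/8}(2\pi t)^{-1/2}e^{-s^2/(2t)}.$$

We have $\partial_th_t=\frac12(\partial_s^2-\frac14)h_t$, and $(\partial_s^2-\frac14)K$ is minus the unit point mass at zero. Therefore

$$\partial_t\,b_{E\otimes N_t}=-\tfrac12\,\nu_E*h_t.\tag{6}$$

For $0<r\le\rho(E)$, write $E[r]=E\otimes N_t$ with $t=8\log(\rho(E)/r)$. Thus $\rho(E[r])=r$ and $t\ge8(\rho(E)-r)$.

The next lemma replaces a refinement by a Gaussian factor. It uses Lindeberg's replacement method, with Bhattacharyya coefficients in the role of moments.

**Lemma 6.** *Let $A\subset T$ be threshold designs, let $0<r<\rho(T)$, and put*
$$\Delta(A,T)=\sum_i\prod_{j\ne i}\rho(A_j)\int d_i\,(b_{A_i}-b_{T_i}).$$
*Then*
$$|\Phi(A[r])-\Phi(T[r])|\lesssim\Delta(A,T),\qquad|B(A[r])-B(T[r])|\lesssim\frac{\Delta(A,T)}{(\rho(T)-r)^{2/3}}.$$

*Proof.* Write $T[r]=T\otimes N_t$, and choose $t_i$ with $\rho(A_i\otimes N_{t_i})=\rho(T_i)$. Replacing each $T_i$ in turn by $A_i\otimes N_{t_i}$ transforms $T[r]$ into $A[r]$. The functions

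$$g=b_{A_i}-b_{T_i},\qquad\tilde g=b_{A_i}-b_{A_i\otimes N_{t_i}}=\tfrac12\int_0^{t_i}\nu_{A_i}*h_u\,du$$

are nonnegative and have the same integral.

Let $F$ be the product of the other sensors at step $i$, so that $\rho(F)\le\prod_{j\ne i}\rho(A_j)$. This step changes either functional by $\int w\,(g-\tilde g)$. Here $w=w_{F\otimes N_t}$ for $\Phi$, and $w(s)=(\nu_F*h_t)(s_0-s)$ for $B$. In both cases

$$|w(s)-w(0)|\lesssim M\rho(F)\,(1\wedge|s|)^{1/3}.$$

For $\Phi$ we may take $M=1$. For $B$ we may take $M=(1\wedge t)^{-2/3}\le(\rho(T)-r)^{-2/3}$, because $\|h_t\|_\infty\lesssim t^{-1/2}$ and $\|h_t'\|_\infty\lesssim t^{-1}$.

The constant $w(0)$ contributes nothing. Since $d_i(s)\ge\max\{(1\wedge|s|)^{1/3},v_i^{1/12}\}$, it remains to show that

$$\int(1\wedge|s|)^{1/3}\,\tilde g\lesssim v_i^{1/12}\int\tilde g.\tag{7}$$

By (4), the total variation $\delta=1-b_{X^i}(0)$ is $O(\sqrt{v_i})$. If $\delta\ge1/2$, then (7) is immediate. Otherwise $\rho(A_i)\ge\rho(T_i)\ge1-\delta\ge1/2$, so $t_i\lesssim\delta$. Also

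$$\int|\ell|\,d\nu_{A_i}\le\int2\sinh(|\ell|/2)\,d\nu_{A_i}\le2\delta.$$

Hence $\int|s|\,\tilde g\lesssim(\delta+\sqrt{t_i})\int\tilde g\lesssim v_i^{1/4}\int\tilde g$. Jensen's inequality gives (7). ∎

A Gaussian factor also makes the comparison between $B$ and $\Phi$ linear.

**Lemma 7.** *Let $t>0$. The inequality*
$$B(E')-B(F')\lesssim(1\wedge t)^{-1/2}\big(\Phi(E')-\Phi(F')\big)$$
*holds in each of the following cases:*

*(a) $E'=E\otimes N_t$ and $F'=F\otimes N_t$, with $E\preceq F$;*

*(b) $E'=E\otimes N_{t_0}$ and $F'=E\otimes N_t$, with $0\le t_0\le t$.*

*Proof.* We have $h_t(x+y)+h_t(x-y)\ge2h_t(x)e^{-y^2/(2t)}$, and $\omega\gtrsim1$ on $[-1,1]$. Therefore

$$\int\omega(y)h_t(x+y)\,dy\gtrsim\sqrt{1\wedge t}\;h_t(x).\tag{8}$$

Convolving (8) with $b_E-b_F\ge0$ proves (a).

For (b), let $a=1\wedge t$ and $m(u)=(\nu_E*h_u)(s_0)$. By (6), $B(E')-B(F')=\frac12\int_{t_0}^tm$. By (6) and (8), $-\partial_u\Phi(E\otimes N_u)\gtrsim\sqrt a\,m(u)$ for $u\ge a/2$. This settles the case $t_0\ge a/2$.

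For $u\le a/2\le u'\le a$ we have $h_u\le e^{1/8}\sqrt{a/u}\,h_{u'}$. Thus $\int_0^{a/2}m\lesssim\int_{a/2}^am$, which settles the remaining case. ∎

### 3.4 From $\phi$-risk to Bayes risk

Put $\eta=k^{-2/3}$. Write $E\approx_DF$ if

$$|\Phi(E)-\Phi(F)|\lesssim\eta\sqrt D\qquad\text{and}\qquad|B(E)-B(F)|\lesssim\eta.$$

The next lemma places every threshold design, after a small refinement, near the family $O\otimes N_t$, where $O=(O_1,\dots,O_S)$. A design with a small Gaussian part smooths the 0-1 loss poorly and needs a fine grid. Extra levels are cheap for exactly these designs, so we adapt the grid to the design.

**Lemma 8.** *There are constants $C_0\ge1$ and $k_0$ with the following property. Suppose that $k\ge k_0$ and $\Phi^*\ge C_0\eta$. For every $k$-level threshold design $T$ there exist $D\in[\eta^2,2]$, $t\ge D$ and a threshold design $U\supset T$ such that:*

*(a) $\Phi^*-\Phi(U)\lesssim\eta\sqrt D$;*

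*(b) $U\approx_DO\otimes N_t$;*

*(c) if $\Phi(T)=\Phi^*$, then $T\approx_DU$.*

*Proof.* The complement of $O_i$ consists of at most two open intervals. Form $T_i^\circ$ by deleting, in each of these intervals, all points of $T_i$ except the smallest and the largest. Then $|T_i^\circ\setminus O_i|\le4$.

For $\Sigma\subset O$, the cells of $T_i^\circ\cup\Sigma_i$ that are split by $T_i$ do not depend on $\Sigma$. Since $\rho$ is additive over cells,

$$\rho(T_i^\circ\cup\Sigma_i)-\rho(T_i\cup\Sigma_i)\quad\text{does not depend on }\Sigma.\tag{9}$$

Expanding the product over sensors shows that $\rho(T^\circ\cup\Sigma)-\rho(T\cup\Sigma)$ is nonincreasing in $\Sigma$. Define

$$D=\eta^2+\rho(T^\circ\cup O)-\rho(T\cup O),\qquad n=\lceil(k/D)^{1/3}\rceil.$$

Then

$$\rho(T^\circ\cup\Sigma)-\rho(T\cup\Sigma)+\eta^2\ge D\qquad\text{for all }\Sigma\subset O.\tag{10}$$

Also $k^{1/3}\lesssim n\lesssim k^{7/9}$, and

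$$nD/k\lesssim\eta D^{2/3},\qquad n^{-2}\le\eta D^{2/3}\le Dk^{-2/9}.\tag{11}$$

Let $\Gamma$ be the grid with this $n$, and put $U=T\cup\Gamma$ and $U^\circ=T^\circ\cup\Gamma$. For every $A\supset\Gamma$, (3), Lemma 5(c) and (5) give $\rho(A)-\rho(A\cup O)\lesssim n^{-2}\log^5k$. By (11), for large $k_0$,

$$\rho(A)-\rho(A\cup O)\le D/2.\tag{12}$$

*Proof of (a).* Take $A=\Gamma\cup(T^\circ\setminus O)\subset U$. It has $O(n)$ thresholds per sensor, hence at most $k/2$. Since $A\cup O=T^\circ\cup O$ and $\rho(U)\ge\rho(T\cup O)$, (12) gives $\rho(A)-\rho(U)\le3D/2$. Lemma 4 with $m=O(n)$, followed by (11), proves (a).

The constant in (a) does not depend on $C_0$. Taking $C_0$ and $k_0$ large, we therefore have $\Phi(U)\ge\eta$ and $\rho(T)\ge\rho(U)>\eta^2$. Moreover $\eta\le\Phi^*\lesssim\prod_i(1-v_i)$, so $\sum_iv_i\lesssim\log k$.

*Extracting a Gaussian factor.* Put $r_0=\rho(T)-\eta^2$ and $r=\rho(U)-\eta^2$. We claim that

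$$T\approx_DT^\circ[r_0],\qquad U\approx_DU^\circ[r].\tag{13}$$

By (1) and $\eta\le\sqrt D$, we have $T\approx_DT[r_0]$. The difference $b_{T_i^\circ}-b_{T_i}$ vanishes outside $[-\varepsilon,\varepsilon]$ and is at most $K-b_{X^i}$. Lemma 5(a) gives $\Delta(T^\circ,T)\lesssim k^{-2}\log k$.

By Lemma 6, passing from $T[r_0]$ to $T^\circ[r_0]$ changes $\Phi$ by $O(k^{-2}\log k)=O(\eta^2)$ and $B$ by $O(k^{-10/9}\log k)=O(\eta)$. The same argument applies to $U$, which proves (13).

*Proof of (b).* By Lemma 5(b), (5) and (11), both $\Delta(\Gamma,U^\circ)$ and $\Delta(\Gamma,O)$ are $O(\eta D^{2/3})$. By (10), $\rho(U^\circ)-r\ge D$. By (12) with $A=U$,

$$\rho(O)-r\ge\rho(T^\circ\cup O)-\rho(T\cup O)-D/2+\eta^2=D/2.$$

Relation (13) and two applications of Lemma 6 now give

$$U\approx_DU^\circ[r]\approx_D\Gamma[r]\approx_DO[r].$$

The last experiment is $O\otimes N_t$ with $t\ge8(\rho(O)-r)\ge D$.

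*Proof of (c).* Write $T^\circ[r_0]=T^\circ\otimes N_{t_0}$ and $U^\circ[r]=U^\circ\otimes N_{t_1}$. Then

$$\frac{t_0}8=\sum_i\log\frac{\rho(T_i^\circ)}{\rho(T_i)}+\log\frac{\rho(T)}{\rho(T)-\eta^2},$$

and $t_1$ is given by the same formula with $U$ in place of $T$. By (9) and $\rho(U_i)\le\rho(T_i)$, we have $t_1\ge t_0$. By (10), $t_0\ge D$.

The two experiments therefore have the form $E\otimes N_D$ and $F\otimes N_D$ with $E\preceq F$. If $\Phi(T)=\Phi^*$, their values of $\Phi$ differ by $O(\eta\sqrt D)$, by (a) and (13). By Lemma 7(a), their values of $B$ differ by $O(\eta)$. Applying (13) again proves (c). ∎

**Theorem 9.** *Let $\phi$ be regular. There is a constant $C_\phi$ such that, for every $k\ge2$, every $S$ and every model of Section 2.1, each $k$-level minimizer $Q$ of $R_\phi$ satisfies*
$$R_{bayes}(Q)\le R_{bayes}(Q')+C_\phi\sqrt{pq}\;k^{-2/3}$$
*for all $k$-level designs $Q'$.*

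*Proof.* By Lemma 3 we may take $Q$ and $Q'$ to be threshold designs $T$ and $T'$. We must show $B(T)-B(T')\lesssim\eta$. If $k<k_0$, this follows from $B\le1$. If $\Phi^*<C_0\eta$, it follows from $B\lesssim\Phi$.

Otherwise, Lemma 8 supplies $(D,t,U)$ for $T$ and $(D',t',U')$ for $T'$. These satisfy

$$B(T)-B(O\otimes N_t)\lesssim\eta,\qquad B(O\otimes N_{t'})-B(T')\le B(O\otimes N_{t'})-B(U')\lesssim\eta.$$

If $t\ge t'$, then $B(O\otimes N_t)\le B(O\otimes N_{t'})$ and we are done.

If $t<t'$, then $D$ and $D'$ are both at most $2\wedge t'$. Lemma 8 gives

$$\Phi(O\otimes N_t)-\Phi^*\lesssim\eta\sqrt D,\qquad\Phi^*-\Phi(O\otimes N_{t'})\lesssim\eta\sqrt{D'}.$$

Adding these, $\Phi(O\otimes N_t)-\Phi(O\otimes N_{t'})\lesssim\eta\sqrt{1\wedge t'}$. Lemma 7(b) then yields $B(O\otimes N_t)-B(O\otimes N_{t'})\lesssim\eta$. ∎

## 4 Inequivalence of loss functions and a matching lower bound

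### 4.1 A network on which two divergences conflict

Let $L_Q$ be the likelihood ratio of the messages under a design $Q$. For convex functions $f_1,f_2$, put $I_j(Q)=\mathbb E_-f_j(L_Q)$.

**Theorem 10.** *Let $f_1,f_2$ be inequivalent, non-affine convex functions on $(0,\infty)$ with $|f_j(u)|=O(1+u)$. There is $c>0$ with the following property. For every sufficiently large $k$, and every $S$ sufficiently large in terms of $k$, there is a network of $S$ conditionally i.i.d. sensors on a finite alphabet in which every $k$-level design $Q$ satisfies*
$$\sum_{j=1}^2\Big(\max_{Q'}I_j(Q')-I_j(Q)\Big)\ge c\,k^{-2/3}.$$

Each sensor must divide its levels between two uses. It can resolve about $k^{1/3}$ rare, informative letters, or it can collect weak evidence spread over many scales. Weak evidence of this multiscale kind is the device behind the lower bounds in [3, 12]. The limiting experiments are products of Gaussian and Poisson factors, as in Le Cam's theory [8].

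*Proof.* **Step 1: a point of disagreement.** Let $G_t$ be lognormal, with $\log G_t$ of mean $-t/2$ and variance $t$. Put $g_j(u)=\mathbb Ef_j(uG_1)$. Let $\omega_j$ be the image of the nonzero measure $y^{1/2}f_j''(dy)$ under the logarithm. Differentiation gives

$$g_j''(e^x)=e^{-3x/2}h_1(x)\int e^{xs-s^2/2}\,\omega_j(ds)>0.$$

If $g_1''/g_2''$ were constant, uniqueness of Laplace transforms would make $f_1$ and $f_2$ equivalent. After exchanging indices if necessary, there are therefore $u_0\ne1$ and $a>0$ such that

$$\lambda_j:=g_j''(1)-g_j''(u_0)/a\qquad\text{satisfy}\qquad\lambda_1<0<\lambda_2.$$

**Step 2: the network.** Let $\kappa>0$ be a small constant, chosen in Step 3. Put $n=\lceil\kappa(ak/2)^{1/3}\rceil$, so that

$$\frac{\kappa^3}{4n^3}=\frac{1+o(1)}{2ak}\qquad(k\to\infty).\tag{14}$$

Fix any integer $H\ge k$. The alphabet has three kinds of letters.

- *Strong* letters $l=1,\dots,2n$ have $P_-$-mass $\kappa/(nS)$ and likelihood ratio $u_l=u_0+\kappa l/n$.
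- *Weak* letters $l=1,\dots,H$ have $P_-$-mass $1/(kSy_l^2)$ and likelihood ratio $1+y_l$, where $y_l=S^{-l/(3H)}$.
- One *null* letter carries the remaining mass under each law. This mass is $1-o(1)$ as $S\to\infty$.

The sum $I_1+I_2$ is convex in each sensor's rule, so it suffices to treat deterministic designs. A deterministic rule is a partition $\Pi$ of the alphabet into at most $k$ cells. Let $u_C$ be the likelihood ratio of a cell $C$. As $S\to\infty$ with $k$ and $H$ fixed, cells behave in three ways.

- The cell containing the null letter has $u_C-1=O(S^{-2/3})$. Thus $P_-(C)(u_C-1)^2=o(1/S)$.
- A *weak cell* contains a weak letter but not the null letter. Its weak letter of largest index dominates both $P_-(C)$ and $P_+(C)-P_-(C)$. Thus $u_C\to1$ and $P_-(C)(u_C-1)^2\sim1/(kS)$.
- A *strong cell* contains only strong letters. Its $P_-$-mass is $\kappa|C|/(nS)$, and $u_C$ is the average of its $u_l$.

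Let $m(\Pi)$ be the number of weak cells. Since $\sum_CP_-(C)(u_C-1)=0$, for purely imaginary $z$ we have

$$\sum_CP_-(C)u_C^z=1+\frac1S\Big[\frac{m(\Pi)}{2k}z(z-1)+\sum_{C\text{ strong}}\frac{\kappa|C|}n\big(u_C^z-1-z(u_C-1)\big)+o(1)\Big].$$

There are finitely many partitions. Consider a sequence of designs along which the empirical distribution of the sensors' partitions converges to $\alpha$. Multiplying the last display over sensors shows that $L_Q$ converges in law under $P_-$ to

$$L_\alpha=G_{t(\alpha)}W_\alpha,\qquad t(\alpha)=\frac{\mathbb E_\alpha m(\Pi)}k\le1,\qquad W_\alpha=\prod_Cu_C^{J_C}e^{-\theta_C(u_C-1)}.$$

Here $C$ ranges over nonempty sets of strong letters, $J_C$ is Poisson with mean $\theta_C=(\kappa|C|/n)\,\alpha\{\Pi:C\in\Pi\}$, and all factors are independent.

Both $L_Q$ and $L_\alpha$ have mean one, so the sequence is uniformly integrable. Hence $I_j(Q)\to I_j(\alpha):=\mathbb Ef_j(L_\alpha)$.

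Let $\Pi_1$ keep all strong letters separate and use $k-1-2n$ weak cells. Let $\Pi_2$ merge the strong letters in consecutive pairs and use $k-1-n$ weak cells. Identify each partition with the point mass on it. By compactness of the set of distributions $\alpha$, it suffices to find $c'>0$, independent of $k$, such that

$$\max_{j=1,2}\big(I_j(\Pi_j)-I_j(\alpha)\big)\ge c'n/k\qquad\text{for every }\alpha.\tag{15}$$

**Step 3: localization.** The Poisson means sum to at most $2\kappa$. With probability $1-O(\kappa)$ all counts vanish and $W_\alpha=1+O(\kappa)$. Since $\mathbb EW_\alpha=1$, it follows that $\mathbb E|W_\alpha-1|=O(\kappa)$, uniformly in $k$, $H$ and $\alpha$.

Put $g_{j,\alpha}(u)=\mathbb Ef_j(uL_\alpha)$. The function $\chi_{j,t}(u)=u^2\partial_u^2\mathbb Ef_j(uG_t)$ is jointly continuous and $O(1+u)$ for $t\in[1/2,1]$, as one sees by differentiating the Gaussian density. Also $u^2g_{j,\alpha}''(u)=\mathbb E\chi_{j,t(\alpha)}(uW_\alpha)$.

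Consequently, as $\delta,\kappa\to0$, the functions $g_{j,\alpha}''$ converge to $g_j''$ uniformly on compact subsets of $(0,\infty)$. The convergence is uniform in $k$, in $H$, and in $\alpha$ belonging to the convex set

$$\mathcal A=\{\alpha:t(\alpha)\ge1-\delta\}.$$

In the same way, $I_1(\alpha)-\mathbb Ef_1(G_{t(\alpha)})\to0$ as $\kappa\to0$, uniformly over all $\alpha$.

We choose $\delta$ small, then $\kappa$ small, and then take $k$ large. Both $\Pi_1$ and $\Pi_2$ then lie in $\mathcal A$, because $t(\Pi_j)\to1$. The function $t\mapsto\mathbb Ef_1(G_t)$ is strictly increasing. Hence $I_1(\Pi_1)-I_1(\alpha)$ is bounded below by a positive constant for $\alpha\notin\mathcal A$, which proves (15) for these $\alpha$.

**Step 4: the value of a level.** Fix $\alpha\in\mathcal A$ and $j$. Write $g=g_{j,\alpha}$ and $\psi(u)=g(u)-g(1)-g'(1)(u-1)$. The derivative of $I_j$ with respect to $t$ is $g''(1)/2$, and its derivative with respect to $\theta_C$ is $\psi(u_C)$. Its gradient in $\alpha$ therefore has coordinates

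$$\Lambda(\Pi)=\frac{m(\Pi)}{2k}g''(1)+\frac\kappa n\sum_{C\in\Pi\text{ strong}}|C|\,\psi(u_C).$$

Let $d(\Pi)\ge0$ be $2n$ minus the number of strong cells. Then $m(\Pi)-m(\Pi_1)\le d(\Pi)$. We compare the second term of $\Lambda$ with its value at $\Pi_1$. Let $\underline g$ be the minimum of $g''$ on $[u_0,u_0+2\kappa]$.

Any $r$ distinct integers have total squared deviation from their mean at least $(r^3-r)/12\ge(r-1)/2$. A strong cell with $r$ letters therefore loses at least $(r-1)\underline g\kappa^3/(4n^3)$.

A strong letter outside all strong cells loses $(\kappa/n)\psi(u_l)$. Since $u_0\ne1$ and $\kappa$ is small, $\psi(u_l)$ is bounded away from zero. For large $k$ this loss exceeds $\underline g\kappa^3/(4n^3)$.

The total loss is thus at least $d(\Pi)\underline g\kappa^3/(4n^3)$. For $\Pi_2$, each of the $n$ pairs loses at most $\overline g\kappa^3/(4n^3)$, where $\overline g$ is the maximum of $g''$ on the same interval.

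Put $\zeta=\frac12\min\{|\lambda_1|,\lambda_2\}$. By (14) and Step 3, the parameters can be chosen so that, throughout $\mathcal A$,

$$\Lambda(\Pi)-\Lambda(\Pi_1)\le\frac{d(\Pi)}{2k}(\lambda_j+\zeta),\qquad\Lambda(\Pi_2)-\Lambda(\Pi_1)\ge\frac n{2k}(\lambda_j-\zeta).$$

Integrate these inequalities along the segments from $\Pi_1$ to $\alpha$ and from $\Pi_1$ to $\Pi_2$. With $\bar d=\mathbb E_\alpha d(\Pi)$, we obtain

$$I_1(\Pi_1)-I_1(\alpha)\ge\frac{|\lambda_1|\,\bar d}{4k},\qquad I_2(\Pi_2)-I_2(\alpha)\ge\frac{\lambda_2\,(n-3\bar d)}{4k}.$$

The first bound gives (15) when $\bar d\ge n/4$, and the second gives it otherwise. Since $n/k$ has order $k^{-2/3}$, the theorem follows. ∎

**Remark.** The unquantized version of this network has a limiting Gaussian factor of variance $H/k$. Its error probability is arbitrarily small when $H$ is large. Every $k$-level design has $t(\alpha)\le1$ and, for a fixed prior, error probability bounded away from zero. Theorem 9 therefore covers networks in which quantization destroys almost all of the evidence.

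### 4.2 Consequences

**Corollary 11.** *Let $\phi$ be a surrogate loss that is bounded below.*

*(a) If $\phi$ is universally equivalent to the 0-1 loss, then $\mathcal P_\phi(k)=0$.*

*(b) Otherwise, $\mathcal P_\phi(k)\ge c_\phi k^{-2/3}$ for some $c_\phi>0$ and all large $k$. This holds already for equal priors and conditionally i.i.d. sensors.*

*(c) If $\phi$ is regular, then $\mathcal P_\phi(k)=\Theta(k^{-2/3})$. In particular, this holds for the exponential, logistic and least squares losses.*

*Proof.* Part (a) is due to [10]. For (b), note that

$$(1+u)\inf\phi\le-f(u)\le(1+u)\phi(0).$$

By convexity and calibration, the right inequality is an equality exactly at $u=1$. So $f$ has linear growth and is not affine. Apply Theorem 10 to $f_1=f/2$ and $f_2(u)=-\min(u,1)/2$. With equal priors, $I_1=-R_\phi$ and $I_2=-R_{bayes}$, and the first summand vanishes at a minimizer of $R_\phi$. Part (c) follows from (b) and Theorem 9. ∎

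**Designing each sensor alone.** For the exponential loss, $R_\phi(Q)=2\sqrt{pq}\prod_i\rho(Q^i)$. Each sensor can minimize its own Bhattacharyya coefficient without knowing the prior or the rest of the network. By Theorem 9, the resulting design is within $Ck^{-2/3}$ of the best $k$-level design for all priors simultaneously, with $C$ an absolute constant. Only the fusion rule changes with the prior.

No method of choosing a design improves this order in the worst case. For any two distinct priors $p_1,p_2$, apply Theorem 10 to $f_j(u)=-\min\{p_ju,1-p_j\}$. On the resulting network, every $k$-level design loses $\Omega(k^{-2/3})$ under at least one of the two priors.

**Learning from samples.** Fix a model with finite alphabets and a regular loss $\phi\ge0$. Let $(\gamma_m,Q_m)$ minimize the empirical $\phi$-risk of $m$ samples, up to $o(1)$, over all classifiers and $k$-level designs. Almost surely, the empirical probabilities are within a factor $1+o(1)$ of the true ones. The population $\phi$-risk of $(\gamma_m,Q_m)$ therefore converges to its infimum.

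By compactness and continuity, every limit point of $Q_m$ minimizes $R_\phi$. By the calibration inequality of [2], the error of $\gamma_m$ exceeds $R_{bayes}(Q_m)$ by $o(1)$. The limiting excess error of the learned system is thus at most $C_\phi k^{-2/3}$, whatever the number of sensors. On the networks of Corollary 11(b), it is at least $c_\phi k^{-2/3}$.

## 5 Conclusions

For conditionally independent sensors, universal equivalence has a sharp quantitative counterpart. Regular losses come within $O(k^{-2/3})$ of the best $k$-level design in networks of every size. No surrogate loss that is bounded below achieves a better order unless it is universally equivalent to the 0-1 loss.

The upper bound concerns global minimizers of the surrogate risk and uses conditional independence throughout. The lower bound lets $S$ grow with $k$ without giving a rate. It remains to determine the price as a joint function of $S$ and $k$, and its exponent for more than two hypotheses.
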